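\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\dist}{dist}

\title{Reconstruction of Markov Random Fields with Hidden Vertices:\\
A Counterexample and a Sharp Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Bresler, Mossel and Sly asserts that a non-degenerate Markov random field on a triangle-free graph of bounded degree and minimum degree at least $3$ can be reconstructed from $O(\log n)$ samples, even when vertices at mutual distance at least $3$ are hidden. We show that this is false, already for a ferromagnetic Ising model with one hidden vertex. We then determine how much of the statement survives for models with bounded potentials.

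If the hidden variables have $A$ states, the threshold is hidden degree $2A$. At every degree from $3$ to $2A-1$, two different graphs can give the same observed distribution, and for $A\geq3$ the two graphs can be chosen to have no edge in common. If all hidden degrees are at least $2A$, the graph can be recovered from $O(\log n)$ samples in polynomial time. Even then $\Omega(\eps^{-(2A-1)}\log n)$ samples are needed in the worst case, where $\eps$ is the non-degeneracy parameter, whereas $O(\eps^{-2}\log n)$ suffice for the dependency graph of the observed variables. We prove a matching upper bound when the observed variables are binary, and for any alphabets when the hidden degrees are large enough.
\end{abstract}

\section{Introduction}

In this paper we ask when the graph of a Markov random field can be recovered from independent samples in which some vertices are never seen. Summing out a hidden vertex joins its neighbors into a clique. The resulting dependency graph $G^*$ on the observed vertices can be learned by standard methods. It remains to decide which edges of $G^*$ belong to the generating graph $G$ and which were created by hidden vertices.

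Bresler, Mossel and Sly \cite[Theorem 5]{BMS} state that this can be done, under non-degeneracy conditions, whenever $G$ is triangle-free, has minimum degree at least $3$, and has its hidden vertices at mutual distance at least $3$. Their algorithm replaces each maximal clique of $G^*$ of size at least $3$ by a hidden vertex. However, a $4$-cycle through a hidden vertex also leaves a triangle in $G^*$, so the algorithm errs on the square lattice. We study whether any algorithm can do better, and at what cost.

\subsection{Our Results}

Let the hidden variables have $A$ states and the $n$ observed variables have $Q$ states; in \cite{BMS} these numbers are equal. We keep the hypotheses of \cite{BMS}, with non-degeneracy parameter $\eps$, and assume in addition that the potentials are bounded. Let $m$ be a lower bound on the degrees of the hidden vertices.

In Theorem~\ref{t:nonid} we show that the graph is in general not identifiable when $3\leq m\leq 2A-1$. One hidden vertex is enough for this. When $4\leq m\leq 2A-1$ we also construct arbitrarily large connected graphs which give the same distribution but share no edge between observed vertices and no hidden neighborhood. In Theorem~\ref{t:lower} we prove that $\Omega(\eps^{-(2A-1)}\log n)$ samples are necessary for every $m$.

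In Theorem~\ref{t:upper} we give a polynomial time algorithm which succeeds with $O(\log n)$ samples when $m\geq 2A$. It attains the exponent $2A-1$ if $Q=2$ or $m\geq 4AQ$. In the remaining range, $Q>2$ and $2A\leq m<4AQ$, we do not determine the optimal dependence on $\eps$. The table summarizes these results for a fixed maximum degree $d\geq m+1$ and a fixed, sufficiently large bound on the potentials.

\begin{center}
\begin{tabular}{|l|l|}\hline
{\bf Hidden degrees} & {\bf Worst case sample complexity}\\ \hline\hline
$3\leq m\leq 2A-1$ & infinite\\ \hline
$m\geq 2A$ & $\Theta(\log n)$ for each fixed small $\eps$\\ \hline
$m\geq 2A$ and $Q=2$, or $m\geq 4AQ$ & $\Theta(\eps^{-(2A-1)}\log n)$\\ \hline
\end{tabular}
\end{center}

For Ising models with external fields the answer is complete. Reconstruction can be impossible at hidden degree $3$, and takes $\Theta(\eps^{-3}\log n)$ samples from degree $4$ on.

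\subsection{Related Work}

Fully observed models of bounded degree and bounded interactions can be learned from $O(\log n)$ samples \cite{BMS}, and in nearly quadratic time if they are pairwise \cite{Bresler,KM}. With hidden vertices, Anandkumar and Valluvan \cite{AV} recover the generating graph assuming large girth and correlation decay. Bresler, Koehler and Moitra \cite{BKM} learn the dependency graph $G^*$ of ferromagnetic models. They also point out that the parameters of a restricted Boltzmann machine are not identifiable. In that model hidden vertices may share neighbors, which the distance condition of \cite{BMS} forbids. Gu \cite{Gu} identifies latent bipartite graphs using observed variables that have a single neighbor and a conditional probability table of full rank. None of these results covers the recovery of $G$ in our setting, where observed edges and hidden vertices lie on common $4$-cycles.

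Our methods are closest to work on finite mixtures. It is classical that $2A-1$ conditionally i.i.d.\ bits are necessary and sufficient to identify a mixture with $A$ components \cite{Teicher}; see also \cite{AMR}. Gordon, Jahn, Mazaheri, Rabani and Schulman \cite{GJMRS} identify mixtures of product distributions from $\zeta^{-O(A)}$ samples, given $2A-1$ variables each of which separates every pair of hidden states by $\zeta$. We make no such separation assumption, and the mixture itself need not be identifiable in our models. Our question is whether a mixture can imitate a set of edges.

Several of our tools come from this literature. The exponent in Theorem~\ref{t:lower} arises from matching $2A-2$ moments, as in the minimax bounds of Heinrich and Kahn \cite{HK} and Wu and Yang \cite{WY}. Growing a space of pointwise products one variable at a time is an idea from \cite{CM,GS}, and our use of a matrix pencil follows \cite{LRA}. The identity \eqref{e:gauss} below is a discrete Hubbard--Stratonovich transformation, a device familiar in physics \cite{Hirsch}.

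\section{Preliminaries}

Hidden variables take values in $\{0,\dots,A-1\}$ and observed variables in $\{0,\dots,Q-1\}$, where $A,Q\geq2$. A positive Markov random field on a triangle-free graph $G=(V,E)$ has the form
\begin{equation}\label{e:model}
P(x)\propto\prod_{v\in V}\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v).
\end{equation}
We assume that all degrees are at most $d$ and that all the functions $\psi$ take values in $[e^{-K},e^K]$. The letters $c$ and $C$ denote positive constants which depend only on $A,Q,d,K$ and may change from line to line. The same dependence is allowed in $O(\cdot)$. Every configuration on at most $C$ vertices has probability at least $c$.

Let $x^U$ denote the configuration $x$ with the coordinates in $U$ set to $0$. The \emph{strength} of a pair of variables $i,j$ in a positive function $F$ is
\[
\str_{ij}F=\max_x\left|\log\frac{F(x)F(x^{\{i,j\}})}{F(x^{\{i\}})F(x^{\{j\}})}\right|.
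\]
For a function of two variables we omit the subscript. The \emph{star} of a vertex $v$ is the function obtained by summing it out,
\[
T_v(x_{N(v)})=\sum_a\psi_v(a)\prod_{i\in N(v)}\psi_{vi}(a,x_i).
\]

\begin{definition}
For $m\geq3$ and $0<\eps\leq1$, the class $\M(m,\eps)$ consists of the models \eqref{e:model}, together with a set of hidden vertices, such that
\begin{enumerate}
\item $G$ is triangle-free and has minimum degree at least $3$;
\item the hidden vertices have degree at least $m$ and mutual distance at least $3$;
\item $\str_{ij}T_v\geq\eps$ for every $v\in V$ and all distinct $i,j\in N(v)$.
\end{enumerate}
\end{definition}

An estimator receives $k$ independent samples of the $n$ observed variables. It succeeds if it returns $G$, up to the names of the hidden vertices.

We call an edge \emph{attractive} if $\psi(x,y)\psi(x',y')\geq\psi(x,y')\psi(x',y)$ whenever $x<x'$ and $y<y'$.

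\begin{lemma}\label{l:product}
For distinct $i,j\in N(v)$ we have $\str_{ij}T_v\leq C\str\psi_{vi}\str\psi_{vj}$. If both edges are attractive, then also $\str_{ij}T_v\geq c\str\psi_{vi}\str\psi_{vj}$.
\end{lemma}

\begin{proof}
Fix $x$. Put $z(a)=\psi_{vi}(a,x_i)/\psi_{vi}(a,0)$, and define $z'$ in the same way for $j$. Let $\pi$ be the probability vector proportional to the terms of the sum $T_v(x^{\{i,j\}})$. All entries of $z,z',\pi$ lie in $[c,C]$. The ratio in the definition of strength also lies in $[c,C]$, and it equals
\[
1+\frac{\sum_{a<b}\pi(a)\pi(b)\,(z(b)-z(a))(z'(b)-z'(a))}{(\pi\cdot z)(\pi\cdot z')}.
\]
The upper bound follows from $|z(b)-z(a)|\leq C\str\psi_{vi}$ and the same bound for $z'$. For attractive edges take $x_i$ and $x_j$ maximal. Then $z$ and $z'$ are non-decreasing, so all terms are non-negative. The term with $a=0$ and $b$ maximal is at least $c\str\psi_{vi}\str\psi_{vj}$.
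\end{proof}

\begin{remark}\label{r:hyp}
For bounded potentials, $\M(3,\eps)$ is the class considered in \cite[Theorem 5]{BMS}, up to a constant factor in $\eps$. Besides the conditions on the graph, that theorem makes three assumptions. The first is that certain local configurations have probability at least $\delta$, which holds with $\delta=c$. The second is that each neighbor influences the conditional law of a vertex. This holds because every edge has strength at least $c\eps$ by Lemma~\ref{l:product}. The third is that, for $i,j\in N(v)$, the value $x_j$ influences the law of $X_i$ given the vertex boundary of $\{v,i\}$. That law is proportional to $T_v$ times a bounded factor not involving $x_j$, so the influence is comparable to $\str_{ij}T_v$.
\end{remark}

\section{Examples of Non-Identifiability}\label{s:examples}

We begin with two graphs $G_0$ and $G_1$. Take a set $W$ of $m-1$ observed vertices, two further observed vertices $u,u'$, and one hidden vertex $h$. In $G_0$ join $h$ to all of $W\cup\{u\}$, and join $u'$ to all of $W$. In $G_1$ exchange the roles of $u$ and $u'$. To raise the minimum degree we add the same \emph{padding} to both graphs: each vertex of $W\cup\{u,u'\}$ is joined by one edge to each of two new observed copies of $K_{3,3}$. Both graphs are bipartite, and their degrees lie between $3$ and $m+1$.

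\begin{example}\label{x:ising}
Let $m=3$ and $W=\{1,2\}$, and use spins $\pm1$ with no external field. Put coupling $\theta>0$ on the edges at $h$ and coupling $J>0$ on all other edges, where $e^{4J}=\cosh3\theta/\cosh\theta$. The star--triangle identity \cite[Section 6.4]{Baxter} reads
\[
\cosh\big(\theta(x+y+z)\big)\propto e^{J(xy+yz+zx)},
\]
as one sees by checking the cases $|x+y+z|=1$ and $3$. Hence on both graphs the observed distribution is proportional to
\[
\exp\big(Jx_1x_2+J(x_1+x_2)(x_u+x_{u'})\big)
\]
times the factors of the padding. By Lemma~\ref{l:product} and Remark~\ref{r:hyp}, both models satisfy the hypotheses of \cite[Theorem 5]{BMS}, so that theorem is false. If a third copy of $K_{3,3}$ is attached to $u$, the two graphs have different maximum degrees and are not even isomorphic.
\end{example}

A hidden vertex with more states can do the same at a higher degree.

\begin{theorem}\label{t:nonid}
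Let $3\leq m\leq 2A-1$ and $d\geq m+1$, and let $K$ be large enough in terms of $A$. There is an $\eps>0$ for which the following hold.
\begin{enumerate}
\item[(a)] There are two models in $\M(m,\eps)$, each with one hidden vertex, which have different graphs and the same observed distribution.
\item[(b)] If $m\geq4$, then for arbitrarily large $n$ there are two models in $\M(m,\eps)$ with connected graphs and the same observed distribution, such that no edge between observed vertices and no neighborhood of a hidden vertex occurs in both graphs.
\end{enumerate}
\end{theorem}

\begin{remark}
Our constructions use an observed value $x$ only through the bit $\bar x=\one_{\{x\neq0\}}$, so their edge potentials are matrices of rank two. The hypotheses of \cite{BMS} allow this. We make no claim about the threshold under an additional assumption of higher rank.
\end{remark}

\begin{proof}
(a) Let $0<\beta\leq1$ and $\rho=e^\beta$. Define positive numbers $b_0,\dots,b_{2A-1}$ by
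\[
\prod_{l=0}^{2A-2}(y+\rho^l)=\sum_j b_jy^j .
\]
On $G_0$ let all vertex potentials be $1$, let the padding edges have potential $e^{\bar x\bar y}$, and set
\[
\psi_{hu}(a,x)=b_{2a+1-\bar x},\qquad
\psi_{hi}(a,x)=\rho^{2a\bar x},\qquad
\psi_{u'i}(y,x)=\rho^{\bar y\bar x}\qquad(i\in W).
\]
Define the model on $G_1$ by exchanging $u$ and $u'$.

Newton's inequalities give $b_j^2\geq(1+c)b_{j-1}b_{j+1}$. Therefore $b_{2a}/b_{2a+1}$ increases with $a$, and $\psi_{hu}$ is attractive with strength at least $c$. Every other edge is attractive with strength at least $\beta$. By Lemma~\ref{l:product} both models lie in $\M(m,c\beta^2)$.

Write $s=\sum_{i\in W}\bar x_i$. In $G_0$ the star $T_h$ equals $F_0(s)$ if $\bar x_u=0$ and $F_1(s)$ if $\bar x_u=1$, where
\[
F_0(s)=\sum_{a=0}^{A-1}b_{2a+1}\rho^{2as},\qquad F_1(s)=\sum_{a=0}^{A-1}b_{2a}\rho^{2as}.
\]
Substituting $y=-\rho^s$ in the definition of the $b_j$ gives
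\begin{equation}\label{e:key}
\rho^sF_0(s)-F_1(s)=\prod_{l=0}^{2A-2}(\rho^s-\rho^l).
\end{equation}
Since $s\leq m-1\leq 2A-2$, the right side is zero. So the observed distribution is proportional to
\begin{equation}\label{e:sym}
F_0(s)\,\rho^{s(\bar x_u+\bar x_{u'})}
\end{equation}
times the factors of the padding. The expression \eqref{e:sym} is symmetric in $u$ and $u'$, so $G_1$ gives the same distribution.

(b) The standard lognormal distribution has moments $e^{s^2/2}$. Gauss quadrature with $A$ nodes is exact up to degree $2A-1$, has positive weights, and has distinct nodes inside the supporting interval \cite[Sections 3.3--3.4]{Szego}. Thus there are $0<z_0<\dots<z_{A-1}$ and $w_a>0$ with
\begin{equation}\label{e:gauss}
\sum_a w_az_a^s=e^{s^2/2},\qquad s=0,\dots,2A-1.
\end{equation}
Give a hidden vertex $h$ of degree $m$ the potentials $\psi_h(a)=w_a$ and $\psi_{hi}(a,x)=z_a^{\bar x}$. By \eqref{e:gauss} its star is
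\[
T_h=\prod_{i}e^{\bar x_i/2}\prod_{i<j}e^{\bar x_i\bar x_j}.
\]

Arrange groups $D_1,\dots,D_{2t}$ of observed vertices around a cycle, where $t\geq3$ and the sizes alternate between $2$ and $m-2$. In the first graph, join a hidden vertex to $D_l\cup D_{l+1}$ for each odd $l$. For each even $l$, join $D_l$ completely to $D_{l+1}$ by edges with potential $e^{\bar x\bar y}$. Observed vertices have potential $1$. In the second graph exchange odd and even.

Both graphs are connected and triangle-free, with degrees in $\{3,m-1,m\}$ and hidden vertices at distance at least $3$. All edges are attractive with strength at least $c$, so both models lie in $\M(m,c)$. In both, the observed distribution is proportional to $\prod_ie^{\bar x_i/2}\prod e^{\bar x_i\bar x_j}$, where the second product is over pairs in the same group or in consecutive groups. The graphs share no edge between observed vertices and no hidden neighborhood.
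\end{proof}

\section{Lower Bound on Sample Complexity}

When $m\geq2A$ the right side of \eqref{e:key} no longer vanishes for all $s$. It is still a product of $2A-1$ small factors, and this makes the two graphs hard to tell apart.

\begin{theorem}\label{t:lower}
Let $m\geq3$ and $d\geq m+1$, and let $K$ be large enough in terms of $A$. Suppose that $\eps\leq c$ and $n\geq C$. An estimator which succeeds with probability at least $1/2$ on every model in $\M(m,\eps)$ with $n$ observed vertices needs
\[
k\geq c\,\eps^{-(2A-1)}\log n
\]
samples.
\end{theorem}

\begin{proof}
Take the two models from the proof of Theorem~\ref{t:nonid}(a), with $\beta=C\sqrt\eps$ chosen so that both lie in $\M(m,\eps)$. The right side of \eqref{e:key} is $O(\beta^{2A-1})$, while $F_0(s)\geq c$. So both models have the weights \eqref{e:sym} up to a factor $1+O(\beta^{2A-1})$. The ratio of their observed distributions is therefore $1+O(\beta^{2A-1})$ everywhere. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is $O(\beta^{4A-2})=O(\eps^{2A-1})$.

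Let $P_0$ consist of $N\geq cn$ disjoint copies of the model on $G_0$. To reach exactly $n$ observed vertices, add components $K_{3,3}$ and $K_{3,4}$ with edge potentials $e^{\bar x\bar y}$; these can supply any number of vertices from $30$ on. For $1\leq j\leq N$, let $P_j$ be obtained by using the model on $G_1$ in the $j$th copy.

The models $P_1,\dots,P_N$ lie in $\M(m,\eps)$ and have distinct graphs. The divergence of the observed distribution of $P_j$ from that of $P_0$ is at most $C\eps^{2A-1}$. If $j$ is uniformly random, its mutual information with $k$ samples is thus at most $Ck\eps^{2A-1}$. Fano's inequality gives $Ck\eps^{2A-1}+\log2\geq\frac12\log N$.
\end{proof}

\section{Reconstruction}

We now show that the degree in Theorem~\ref{t:nonid} cannot be increased, and that the exponent in Theorem~\ref{t:lower} is attained.

\begin{theorem}\label{t:upper}
Let $m\geq2A$. There are a constant $C(\eps)$ and an estimator which, given $k\geq C(\eps)\log n$ samples from any model in $\M(m,\eps)$, succeeds with probability at least $1-1/n$. For fixed $A,Q,d,K,\eps$ it runs in time polynomial in $n$. If $Q=2$ or $m\geq4AQ$, one may take $C(\eps)=C\eps^{-(2A-1)}$.
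\end{theorem}

The proof rests on the following proposition. It says that a star of degree at least $2A$ cannot imitate a complete bipartite graph of edges, whatever happens within the two sides.

\begin{proposition}\label{p:sep}
Let $T$ be the star of a hidden vertex with neighborhood $B$, where $2A\leq|B|\leq d$. Let $B=L\cup R$ be a partition into non-empty sets, and let
\begin{equation}\label{e:split}
T'(x,y)=f(x)\,g(y)\prod_{i\in L,\,j\in R}\psi_{ij}(x_i,y_j),
\end{equation}
where $x$ and $y$ are configurations of $L$ and $R$, the functions $f,g$ are positive, and $e^{-K}\leq\psi_{ij}\leq e^K$. Suppose that whenever two distinct pairs in $L\times R$ share a vertex, the product of the strengths of their potentials is at least $\eps$. Then
\[
\Delta:=\max|\log T-\log T'|\geq\eta(\eps),
\]
where $\eta(\eps)>0$ depends only on $\eps,A,Q,d,K$. If $Q=2$ or $|B|\geq4AQ$, then $\Delta\geq c\,\eps^{A-1/2}$.
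\end{proposition}

We prove the first bound in Section~\ref{s:exact} and the second in Section~\ref{s:quant}. The algorithm is given in Section~\ref{s:alg}.

The following notation is used for both bounds. Put $p=|L|$ and $q=|R|$, and assume $p\geq q$, so that $p\geq A$. By moving factors into $f$ and $g$, and replacing $K$ by $4K$, we may assume that $\psi_{ij}(x_i,0)=\psi_{ij}(0,y_j)=1$. This does not change the strengths. Write $r_y(x)=\prod_{i,j}\psi_{ij}(x_i,y_j)$.

We view functions of the hidden state as vectors in $\R^A$ and multiply vectors pointwise. For $i\in L$ let $z_{i,x_i}=\psi_{hi}(\cdot,x_i)/\psi_{hi}(\cdot,0)$, so that $z_{i,0}=\one$. For $I\subseteq L$ let $z_{x_I}=\prod_{i\in I}z_{i,x_i}$. Then
\begin{equation}\label{e:mix}
T(x,y)=\sum_a\nu_y(a)\,z_x(a)
\end{equation}
for vectors $\nu_y$ with entries in $[c,C]$.

\subsection{Stars of Degree at Least $2A$}\label{s:exact}

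\begin{lemma}\label{l:exact}
If $p+q\geq 2A$ and every $\psi_{ij}$ has positive strength, then $T\neq T'$.
\end{lemma}

\begin{proof}
Suppose that $T=T'$. Then
\begin{equation}\label{e:tilt}
T(x,y)=\frac{g(y)}{g(0)}\,r_y(x)\,T(x,0).
\end{equation}
Let $\langle v,w\rangle_y=\sum_a\nu_y(a)v(a)w(a)$, which is positive definite for every $y$. For $I\subseteq L$ let $E_I\subseteq\R^A$ be the span of the vectors $z_{x_I}$; in particular $E_\emptyset$ is spanned by $\one$. For $i\notin I$ we have $E_I\subseteq E_{I\cup\{i\}}$. Equality holds exactly when $E_I$ is closed under multiplication by every $z_{i,x_i}$.

Starting from the empty set, add elements of $L$ one at a time, each increasing the dimension of the space, until this is no longer possible. Call the result $I$. Then $|I|\leq A-1$ and $E_I=E_L$. Start again from the empty set, using only elements of $L\setminus I$, and call the result $J$. Every initial segment $J'$ of $J$ satisfies $\dim E_{J'}\geq|J'|+1$.

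\emph{Step 1: $L=I\cup J$.} Suppose that $i$ lies in neither set. Choose $j\in R$ and values $\xi,y_j$ with $\rho:=\psi_{ij}(\xi,y_j)\neq1$, and let $y$ be zero in its other coordinates. Put $z=z_{i,\xi}$. Then $zE_J\subseteq E_J$, by the construction of $J$.

Set the coordinates of $L$ outside $I\cup J\cup\{i\}$ to zero. For real $t$ let $M_y(t)$ be the matrix with rows $x_I$, columns $x_J$ and entries
\[
T(x,y)\big|_{x_i=\xi}-t\,T(x,y)\big|_{x_i=0}=\big\langle z_{x_I},(z-t)z_{x_J}\big\rangle_y .
\]
Since $(z-t)E_J\subseteq E_J\subseteq E_I$ and the form is positive definite, the rank of $M_y(t)$ is $\dim\,(z-t)E_J$. If $t$ is not an entry of $z$, this equals $\dim E_J$. If $t$ is an entry of $z$ it is smaller, because $E_J$ contains every polynomial in $z$ and hence the indicator of $\{a:z(a)=t\}$. The same statements hold for $M_0(t)$.

By \eqref{e:tilt}, the matrix $M_y(t)$ is obtained from $M_0(t/\rho)$ by rescaling rows and columns. So $t$ is an entry of $z$ if and only if $t/\rho$ is. This is impossible for a finite non-empty set of positive numbers.

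\emph{Step 2: counting dimensions.} By Step 1, $|J|\geq p-A+1$. Let $J'$ consist of the first $p-A$ elements of $J$, and put $I'=L\setminus J'$. Then $|I'|=A$ and $I'\supseteq I$. Number the elements of $R$ as $1,\dots,q$. Let $V_j$ be the span of the functions
\[
x_{I'}\mapsto T(x_{I'},x_{J'},y),
\]
where $x_{J'}$ is arbitrary and $y$ is zero after its $j$th coordinate. We have $V_0\subseteq\dots\subseteq V_q$, and $\dim V_q\leq A$ by \eqref{e:mix}. On the other hand, $\dim V_0$ is the rank of the matrix with entries $\langle z_{x_{I'}},z_{x_{J'}}\rangle_0$. Since $E_{J'}\subseteq E_{I'}$, this rank is $\dim E_{J'}\geq p-A+1$. As $p-A+1+q>A$, there is a $j$ with $V_j=V_{j-1}$.

By \eqref{e:tilt}, the space $V_{j-1}$ is then closed under multiplication by $\prod_{i\in I'}\psi_{ij}(x_i,b)$ for each value $b$. By polynomial interpolation it is closed under multiplication by any function of these products. This includes any function of
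\[
\ell(x_{I'})=\sum_{i\in I'}\ell_i(x_i),\qquad \ell_i(x_i)=\sum_b\theta_b\log\psi_{ij}(x_i,b),
\]
for real coefficients $\theta_b$. Every $\psi_{ij}$ has positive strength, so for generic $\theta$ all the $\ell_i$ are non-constant. Moving the $A$ coordinates one at a time from a minimizer of $\ell_i$ to a maximizer shows that $\ell$ takes at least $A+1$ values.

The space $V_{j-1}$ contains a strictly positive function. It therefore contains the products of that function with the indicators of the level sets of $\ell$. These are linearly independent, so $\dim V_{j-1}\geq A+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of the first bound in Proposition~\ref{p:sep}]
Every pair in $L\times R$ shares a vertex with another pair, so every strength is at least $c\eps$. We may assume that $\Delta\leq1$ and $g(0)=1$. Then $f=T'(\cdot,0)$ and $g=T'(0,\cdot)/T'(0,0)$ take values in $[c,C]$. For each of the finitely many choices of $p$ and $q$, the parameters of $T$ and $T'$ thus range over a compact set. On this set $\Delta$ is continuous, and it is positive by Lemma~\ref{l:exact}.
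\end{proof}

\subsection{The Optimal Exponent}\label{s:quant}

For the second bound we grow subspaces in the same way, but keep track of the size of the coefficients. Norms in this section are Euclidean. Given vectors $\zeta_1,\dots,\zeta_t\in\R^\Omega$, we say that a subspace has \emph{cost} at most $\Gamma$ if each of its unit vectors can be written as
\[
\sum_{S\subseteq\{1,\dots,t\}}\alpha_S\prod_{i\in S}\zeta_i\qquad\text{with}\qquad\sum_S|\alpha_S|\leq\Gamma .
\]
A set $Z\subseteq\Omega$ is \emph{$\gamma$-separated} by $\zeta$ if $|\zeta(a)-\zeta(b)|\geq\gamma$ for all $a\in Z$ and $b\notin Z$.

\begin{lemma}\label{l:grow}
Suppose that $|\Omega|$, $t$ and the norms of the $\zeta_i$ are at most $C$. Let $\gamma_1,\dots,\gamma_t\in(0,C]$ and $\kappa\in(0,1)$. There are an $l\leq t$ and a subspace $V$ of dimension $l+1$ and cost at most $C_\kappa/(\gamma_1\cdots\gamma_t)$ such that either $l=t$, or $\dist(\one_Z,V)\leq\kappa$ for every set $Z$ which is $\gamma_{l+1}$-separated by $\zeta_{l+1}$.
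\end{lemma}

\begin{proof}
Start with $l=0$ and the span of $\one$. Suppose we have a space $V\ni\one$ of dimension $l+1$ which has cost at most $\Gamma$ using only $\zeta_1,\dots,\zeta_l$, where $l<t$. Let $\Pi$ be the orthogonal projection onto $V$, and let $D$ be multiplication by $\zeta=\zeta_{l+1}$. Put $\lambda=\|(1-\Pi)D\Pi\|$ and $\kappa'=\kappa/(2|\Omega|^{3/2})$.

If $\lambda\geq\kappa'\gamma_{l+1}$, choose a unit vector $v\in V$ with $\|(1-\Pi)Dv\|=\lambda$, and add $(Dv-\Pi Dv)/\lambda$ to $V$. This is a unit vector orthogonal to $V$. The new space has cost at most $C\Gamma/\lambda$ using only $\zeta_1,\dots,\zeta_{l+1}$, and we continue.

Otherwise we stop. The matrix $D\Pi-\Pi D=(1-\Pi)D\Pi-\Pi D(1-\Pi)$ has norm at most $2\lambda$, and its entries are $(\zeta(a)-\zeta(b))\Pi_{ab}$. So if $Z$ is $\gamma_{l+1}$-separated, then $|\Pi_{ab}|\leq2\kappa'$ for $a\in Z$ and $b\notin Z$. Since $\Pi$ is symmetric and $\Pi\one=\one$, every entry of $\Pi\one_Z-\one_Z$ has absolute value at most $2\kappa'|\Omega|$. Hence $\dist(\one_Z,V)\leq\kappa$.

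The final cost is at most $C_\kappa/(\gamma_1\cdots\gamma_l)$. This gives the stated bound because $\gamma_i\leq C$.
\end{proof}

\begin{proof}[Proof of the second bound in Proposition~\ref{p:sep}]
We first reduce to binary variables with $p+q=2A$. If $Q=2$, repeatedly fix a variable on the larger side to $0$.

If $|B|\geq4AQ$, then $p\geq2AQ$. Choose $u\in R$. All but at most one of the potentials $\psi_{iu}$ have strength at least $\sqrt\eps$. For at least $2A-1$ of these, the maximum defining the strength is attained at the same non-zero value of $y_u$. Keep $u$ and $2A-1$ such vertices, restrict each to $0$ and its maximizing value, and fix all other variables to $0$. In both cases the hypotheses are preserved, with the fixed variables absorbed into $\psi_h$, $f$ and $g$.

We may now write $\psi_{ij}(x_i,y_j)=\rho_{ij}^{x_iy_j}$, with strength $\sigma_{ij}=|\log\rho_{ij}|$, and we may assume $\Delta\leq1$. Fix $u\in R$. From now on $y$ denotes a configuration of $R\setminus\{u\}$, and $(y,0)$ and $(y,1)$ are its two extensions to $R$. By \eqref{e:split},
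\[
T(x,y,1)=\omega_y\prod_{i\in L}\rho_{iu}^{x_i}\;T(x,y,0)+O(\Delta),\qquad \omega_y=\frac{g(y,1)}{g(y,0)}\in[c,C].
\]
Define vectors in $\R^{2A}=\R^A\times\R^A$ by
\[
\zeta_i=(z_{i,1},\ \rho_{iu}z_{i,1}),\qquad \mu_y=(\nu_{y,1},\ -\omega_y\nu_{y,0}).
\]
By \eqref{e:mix}, the last relation says that
\begin{equation}\label{e:small}
\Big|\mu_y\cdot\prod_{i\in S}\zeta_i\Big|\leq C\Delta\qquad\text{for all $y$ and all $S\subseteq L$.}
\end{equation}

\emph{Step 1: the variables of $L$.} The largest entry of $\zeta_i$ lies in one of its two halves, and it exceeds every entry of the other half by at least $c\sigma_{iu}$. There are only $2A$ entries, so this interval contains a gap of comparable length between consecutive entries. Hence there is a non-empty set $Z_i$, contained in one half, which is $\gamma_i$-separated by $\zeta_i$ with $\gamma_i=c\sigma_{iu}$. The vector $\mu_0$ has constant sign on each half, so $|\mu_0\cdot\one_{Z_i}|\geq c$. Since $p\geq2$ and $\sigma_{iu}\sigma_{i'u}\geq\eps$ for $i\neq i'$, we also have $\prod_i\gamma_i\geq c\eps^{p/2}$.

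Apply Lemma~\ref{l:grow} to the $\zeta_i$ with a small constant $\kappa$. It gives a space $V$ of cost at most $C\eps^{-p/2}$. If $\Pi$ is the orthogonal projection onto $V$, then \eqref{e:small} yields
\[
\|\Pi\mu_y\|\leq\tau:=C\Delta\,\eps^{-p/2}\qquad\text{for all }y.
\]
If $\dim V\leq p$, some $\one_{Z_i}$ is within $\kappa$ of $V$. Then $|\Pi\mu_0\cdot\one_{Z_i}|\geq c-C\kappa$, which forces $\tau\geq c$. This gives $\Delta\geq c\eps^{p/2}\geq c\eps^{A-1/2}$, as required. So we may assume that $\dim V=p+1$. Every $\mu_y$ then lies within $\tau$ of $V^\perp$, which has dimension $2A-p-1=q-1$.

\emph{Step 2: the variables of $R\setminus\{u\}$.} For $j\in R\setminus\{u\}$ define $\phi_j(x)=\prod_i\rho_{ij}^{x_i}$ on $\Omega=\{0,1\}^L$. By \eqref{e:split},
\[
\prod_j\phi_j(x)^{y_j}=\frac{g(0,0)}{g(y,0)}\cdot\frac{T(x,y,0)}{T(x,0,0)}+O(\Delta).
\]
By \eqref{e:mix}, the main term is a bounded scalar times $\Lambda\mu_y$, where $\Lambda:\R^{2A}\to\R^\Omega$ is a linear map of norm at most $C$ which does not depend on $y$. So every product of distinct $\phi_j$, including the empty product, lies within $C\tau$ of the space $U=\Lambda V^\perp$. Note that $\dim U\leq q-1$.

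For each $j$, at least $p-1$ of the strengths $\sigma_{ij}$ are at least $\sqrt\eps$. Changing these coordinates one at a time, each time increasing $\phi_j$, produces $p$ values of $\phi_j$ which differ pairwise by at least $c\sqrt\eps$. Since $|\Omega|\leq C$, there is a gap of length $c\sqrt\eps$ in the range of $\phi_j$ between any two of them. So $\Omega$ splits into $p$ non-empty sets, each of which is $c\sqrt\eps$-separated by $\phi_j$. Their indicators are orthogonal. For $\kappa<1/\sqrt p$ they cannot all lie within $\kappa$ of a space of dimension less than $p$.

Apply Lemma~\ref{l:grow} to the $q-1$ vectors $\phi_j$. Because $q\leq p$, the preceding paragraph rules out the alternative $l<q-1$. We obtain a space of dimension $q$ and cost at most $C\eps^{-(q-1)/2}$. It contains a unit vector orthogonal to $U$. Expanding this vector in products of the $\phi_j$ gives
\[
1\leq C\eps^{-(q-1)/2}\,\tau=C\Delta\,\eps^{-(2A-1)/2}.\qedhere
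\]
\end{proof}

\subsection{The Algorithm}\label{s:alg}

We use the result for fully observed models, \cite[Theorem 3]{BMS}, in the following form. Suppose a Markov random field has maximum degree $D$, and every configuration on at most $2D+1$ vertices has probability greater than $\delta$. Suppose also that for every vertex and each of its neighbors, changing that neighbor in some configuration of the neighborhood changes a conditional probability at the vertex by more than $\eps$. Then the graph can be found in time $n^{O(D)}$ from $O(D\eps^{-2}\delta^{-4}\log n)$ samples, with failure probability at most $n^{-2}$.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Call the neighborhoods of the hidden vertices \emph{blocks}. They are disjoint sets of observed vertices, and they contain no edges of $G$. The observed distribution $P^*$ is proportional to the product of the stars of the hidden vertices and the potentials on the observed vertices and edges. It is Markov with respect to the graph $G^*$, which consists of the observed edges of $G$ and a clique on each block.

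The graph $G^*$ has maximum degree at most $2d-2$. The two ends of any of its edges occur together in exactly one factor of $P^*$, where they have strength at least $c\eps$. So the theorem just quoted recovers $G^*$ from $C\eps^{-2}\log n$ samples. It remains to find the blocks.

For a clique $B$ of $G^*$ with $m\leq|B|\leq d$, let $F_B(x_B)=P^*(x_B,0)/P^*(0,0)$, where all observed variables outside $B$ are set to $0$. Let $\mathcal F_B$ be the set of functions $\log\big(T\prod_{i\in B}\chi_i(x_i)\big)$, where $T$ is the star of an $A$-state vertex with potentials in $[e^{-K},e^K]$ and $|\log\chi_i|\leq C$. If this constant is large enough, then $\log F_B\in\mathcal F_B$ whenever $B$ is a block.

Suppose instead that $B$ is not contained in a block. Partition $B$ according to the blocks, with a vertex in no block forming a class by itself. Vertices in different classes are adjacent in $G$. Since $G$ is triangle-free, there are exactly two classes, $L$ and $R$. So $F_B$ has the form \eqref{e:split}, and it keeps this form after division by $\prod_i\chi_i$. By Lemma~\ref{l:product}, the strengths of two edges of $G$ with a common end have product at least $c\eps$. Proposition~\ref{p:sep} shows that $\log F_B$ is at distance at least $\eta$ from $\mathcal F_B$ in the maximum norm, where $\eta=\min\{1,\eta(c\eps)\}$. If $Q=2$ or $m\geq4AQ$, we may take $\eta=c\eps^{A-1/2}$.

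By the Markov property, $F_B(x_B)$ is a ratio of two probabilities of configurations on $B$ and its neighbors in $G^*$. These involve at most $2d^2$ vertices. Hoeffding's inequality and a union bound show that $C\eta^{-2}\log n$ samples determine every $\log F_B$ to within $\eta/4$, with probability at least $1-n^{-2}$.

Fix a finite $\eta/4$-net of $\mathcal F_B$; its size does not depend on $n$. Accept $B$ if the estimate of $\log F_B$ is within $\eta/2$ of a point of the net. Every block is accepted, and every accepted clique is contained in a block. So the blocks are the maximal accepted cliques. Deleting the edges inside each block and joining a new hidden vertex to it gives $G$.

There are $O(n)$ cliques to test, so the running time is polynomial. The number of samples is $C(\eps^{-2}+\eta^{-2})\log n$, which proves both claims.
\end{proof}

\section{Graphs Without Four-Cycles}

The degree threshold and the exponent $2A-1$ are both caused by $4$-cycles. If these are excluded, the clique replacement rule of \cite{BMS} is correct.

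\begin{proposition}
For models in $\M(3,\eps)$ whose graphs have no $4$-cycle, the graph can be reconstructed from $C\eps^{-2}\log n$ samples with probability at least $1-1/n$.
\end{proposition}

\begin{proof}
Recover $G^*$ as above. A clique of size at least $3$ which is not contained in a block has two classes, completely joined in $G$. One class contains two vertices of the same block. Together with their hidden neighbor and a vertex of the other class, they form a $4$-cycle. Hence the blocks are exactly the maximal cliques of $G^*$ of size at least $3$.
\end{proof}

A remark following \cite[Theorem 5]{BMS} suggests that hidden vertices at distance $2$ can also be recovered. Excluding $4$-cycles is not enough for this.

\begin{example}
Color the faces of an octahedron black and white so that every edge borders one face of each color. Let its six vertices be observed. In one graph join a hidden vertex to the corners of each black face, and in the other graph do the same with the white faces. In both, attach each of the six vertices by one edge to its own observed copy of a cubic graph of girth $6$.

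The two graphs have girth $6$ and minimum degree $3$, and their hidden vertices are at mutual distance $2$. With the couplings of Example~\ref{x:ising}, summing out the hidden vertices puts coupling $J$ on every edge of the octahedron in both cases. The observed distributions are equal, and no hidden neighborhood occurs in both graphs.
\end{example}

\end{document}
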